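# Sharp limits to the global robustness of generalized S-estimators of higher order

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized S-estimator (GS-estimator) of order $k$ minimizes an M-scale computed from all $k$-tuples of residuals. For $k=2$, Berrendero (2002) found that the implosion maxbias of the scale vanishes linearly at the breakdown point. The best regression estimator in his study has a maxbias that explodes 1.91 times as fast as that of the least median of squares (LMS). We determine how far these results can be improved when $k\ge3$ and the breakdown point is 1/2.

At the Gaussian model, the smallest explosion rate relative to the LMS is exactly $\sqrt{k/(k-1)}$. The lower bound holds for every bounded score that treats isolated points as outliers and whose scale equation has a single crossing under outliers at infinity. The bound is attained, already for $k=3$, by non-monotone scores whose efficiency, computed from the influence function, is arbitrarily close to one. For monotone scores, under a moment condition, we also find the exact trade-off between the explosion and implosion exponents of the scale.

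**Key words:** Breakdown point, Explosion rate, GS-estimators, Implosion, Maxbias curve, U-statistics.

**AMS subject classification:** 62F35.

## 1 Introduction

Suppose that the data follow the regression model
$$y_i=\alpha_0+\boldsymbol\theta_0'\mathbf x_i+\sigma_0u_i,\qquad i=1,\dots,n, \tag{1}$$
and put $r_i(\boldsymbol\theta)=y_i-\boldsymbol\theta'\mathbf x_i$. The GS-estimators of Croux, Rousseeuw and Hössjer (1994) minimize an M-scale of the differences $r_i-r_j$. More generally, let $\chi$ be a symmetric, translation invariant function of $k$ variables. The *GS-estimator of order $k$* minimizes
$$S_n(\boldsymbol\theta)=\inf\Big\{s>0:\binom nk^{-1}\sum_{i_1<\dots<i_k}\chi\Big(\frac{r_{i_1}(\boldsymbol\theta)}s,\dots,\frac{r_{i_k}(\boldsymbol\theta)}s\Big)<b\Big\}.$$
We claim no novelty for this construction. Quantiles of a kernel over $k$-tuples are generalized L-statistics (Serfling, 1984), and Rousseeuw and Croux (1992) used statistics of this type as high breakdown scales.

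Two estimators with breakdown point 1/2 and maxbias curves $B_1$ and $B_2$ can be compared through the relative explosion rate of Berrendero *et al.* (1998),
$$r(\mathbf T_1,\mathbf T_2)=\lim_{\epsilon\to1/2}B_1(\epsilon)/B_2(\epsilon). \tag{2}$$
Throughout, $\delta=1/2-\epsilon$. For pairs, Berrendero (2002) proved under mild conditions that a score of local order $\kappa$ at zero gives a scale that explodes like $\delta^{-1/\kappa}$ and implodes like $\delta$. This favors the jump score, which yields the least quartile difference estimator (LQD). At the Gaussian model $r(\mathrm{LQD},\mathrm{LMS})=1.91$ (see also Croux *et al.*, 1994), and Berrendero interprets such factors as the cost of a gain in efficiency.

**Example.** Minimize the 1/8-quantile of the standard deviations of all triples of residuals. Like the LQD, this estimator needs no intercept and has breakdown point 1/2. By Theorem 3 below, its explosion rate relative to the LMS is $\sqrt{3/2}=1.22$.

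The example raises the question of whether a better score could reach the LMS, or beat it. Our main result is that the optimal rate for order $k\geq 3$ is $\sqrt{k/(k-1)}$, within a class of scores that may be discontinuous, non-monotone and of variable sign.

The lower bounds known to us do not give this result. That of He and Simpson (1993) applies to all equivariant estimators, but it is of order $1/\delta$, which is negligible compared with the LMS curve. Those of Martin, Yohai and Zamar (1989) and Yohai and Zamar (1993) concern criteria that increase with the absolute residuals. Their classes contain the LMS, so they cannot yield a rate above one.

Section 2 treats dispersion and Section 3 treats regression. Section 4 contains the conclusions, and the proofs are in the Appendix.

## 2 Limits for dispersion GS-estimators

We standardize the central distribution $F_0$ and write $V_\epsilon(F_0)=\{(1-\epsilon)F_0+\epsilon H:H\text{ arbitrary}\}$. We assume:

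**A1.** *$F_0$ has a continuous, even and unimodal density $f_0$.*

It is convenient to allow the value $\infty$, left fixed by translations and changes of scale, to represent a remote outlier.

**A2.** *The score $\chi:(\mathbb R\cup\{\infty\})^k\to\mathbb R$ is bounded, Borel, symmetric and translation invariant, and $\chi(\infty,\dots,\infty)=1>b$. Replacing a coordinate by $\infty$ never decreases $\chi$. For some $c<\infty$, the replacement leaves $\chi$ unchanged if that coordinate is farther than $c$ from all the other finite coordinates.*

Let $D_l(x)$ be the length of the shortest interval containing $l$ coordinates of $x$, so that $D=D_k$ is the range. Assumption A2 covers scores that ignore part of the tuple, such as $I\{D_l>1\}$ with $l\geq2$. It also covers scores of lower order averaged over subtuples.

The dispersion functional is
$$S(F)=\inf\{s>0:E_F\,\chi(X_1/s,\dots,X_k/s)<b\}, \tag{3}$$
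where the $X_i$ are independent. Its explosion and implosion maxbias curves, $B_S^+(\epsilon)$ and $B_S^-(\epsilon)$, are the supremum and infimum of $S$ over $V_\epsilon(F_0)$. Put $g(s)=E_{F_0}\chi(X_1/s,\dots,X_k/s)$. The following class extends the scores usually employed for pairs.

**Definition 1.** *A score satisfying A2 is* monotone *if $0\le\chi\le1$, the map $t\mapsto\chi(tx)$ is nondecreasing on $(0,\infty)$, $\chi(x)=1$ whenever $D(x)>c$ or a coordinate is $\infty$, and $g(s)\to0$ as $s\to\infty$.*

For these scores, breakdown point 1/2 corresponds to $b=1-2^{-k}$. For $\kappa>0$ define
$$\gamma_k(\kappa)=\max\Big\{1-\frac1\kappa+\frac1{\kappa+k-2},\ \frac1{k-1}\Big\} \tag{4}$$
and, for finite $x$,
$$\chi_{k,\kappa}(x)=\begin{cases}\min\{D^\kappa,1\}&\text{if }D_l^{\,l-1}\ge D^{\,l-1+\kappa}\text{ for }l=2,\dots,k-1,\\ 1&\text{otherwise.}\end{cases} \tag{5}$$
We set $\chi_{k,\kappa}=1$ if a coordinate is $\infty$. This is a truncated power of the range, modified to reject tuples that contain an unusually tight cluster. The notation $f_1\asymp f_2$ means that $f_1/f_2$ stays between two positive constants.

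**Theorem 1.** *Assume A1, and let $k\ge3$, $b=1-2^{-k}$, $\kappa>0$ and $\gamma=\gamma_k(\kappa)$. As $\epsilon\to1/2$:*

*(a) Every monotone score with $B_S^+(\epsilon)=O(\delta^{-1/\kappa})$ has $B_S^-(\epsilon)=O(\delta^{\gamma})$.*

*(b) If $E_{F_0}|X|^{\kappa+k-2}<\infty$, then $\chi_{k,\kappa}$ is monotone, $B_S^+(\epsilon)\asymp\delta^{-1/\kappa}$ and $B_S^-(\epsilon)\asymp\delta^{\gamma}$.*

REMARK 1: Setting $k=2$ in (4) gives $\gamma=1$, in agreement with Theorem 2 of Berrendero (2002). For $k\ge3$ we have $\gamma<1$, so implosion can be slowed without changing the order of explosion. For instance, with the explosion order $\delta^{-1/2}$ of the Huber and Tukey scores, the best implosion order is $\delta^{1/2+1/k}$.

## 3 Limits for regression GS-estimators

We now take the errors and regressors in (1) to be independent and normal. By equivariance, the central distribution $H_0$ of $(y,\mathbf x)$ may be taken standard normal, and $F_0=\Phi$.

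The functional $\mathbf T(H)$ minimizes $S(F_{H,\boldsymbol\theta})$, where $F_{H,\boldsymbol\theta}$ is the distribution of $y-\boldsymbol\theta'\mathbf x$ under $H$. Its maxbias is $B_{\mathbf T}(\epsilon)=\sup_{H\in V_\epsilon(H_0)}\|\mathbf T(H)\|$. If there is no unique minimizer, $\mathbf T(H)$ may be any limit point, possibly infinite, of a minimizing sequence. The results do not depend on this choice.

**A3.** *For each $\epsilon<1/2$ close enough to $1/2$ there is $S^+(\epsilon)\in(0,\infty)$ such that, when the $X_i$ have distribution $(1-\epsilon)\Phi$ plus mass $\epsilon$ at $\infty$,*
$$b-E\chi(X_1/s,\dots,X_k/s)\quad\text{has the sign of}\quad s-S^+(\epsilon). \tag{6}$$

The expectation in (6) is analytic in $s$ and tends to one as $s\to0$. Hence A3 holds whenever $\chi$ is nondecreasing along rays and a root exists. In particular it holds for monotone scores with $b=1-2^{-k}$.

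The next lemma extends formula (15) of Berrendero (2002). Its proof adapts the leverage point argument of Martin, Yohai and Zamar (1989).

**Lemma 1.** *At the Gaussian model, under A2 and A3, for $\epsilon$ close to $1/2$ we have $B_S^+(\epsilon)=S^+(\epsilon)$ and*
$$[1+B_{\mathbf T}^2(\epsilon)]^{1/2}=S^+(\epsilon)/B_S^-(\epsilon), \tag{7}$$
*where both sides are infinite if $B_S^-(\epsilon)=0$.*

For the LMS (Rousseeuw, 1984), Martin, Yohai and Zamar (1989) showed that $[1+B_{\rm LMS}^2]^{1/2}=s_1/s_2$. Here $P(|Z|>s_1)=P(|Z|\le s_2)=\delta/(1-\epsilon)$ and $Z$ is standard normal. Therefore
$$B_{\rm LMS}(\epsilon)\sim\frac{\sqrt{\log(1/\delta)}}{\sqrt\pi\,\delta}. \tag{8}$$

**Theorem 2.** *At the Gaussian model, every GS-estimator $\mathbf T$ of order $k\ge3$ that satisfies A2 and A3 has*
$$\limsup_{\epsilon\to1/2}\frac{B_{\mathbf T}(\epsilon)}{B_{\rm LMS}(\epsilon)}\ge\sqrt{\frac k{k-1}}.$$
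*In particular, $r(\mathbf T,\mathrm{LMS})\ge\sqrt{k/(k-1)}$ whenever this rate exists.*

The constant has a geometric meaning. Let $R(x)=[\sum_i(x_i-\bar x)^2]^{1/2}$. A score resists explosion at the Gaussian model if it vanishes on a ball $\{R\le a\}$. It then accepts $(0,\dots,0,x)$ for $|x|\le a\sqrt{k/(k-1)}$, and a cluster of outliers can use this window to make the scale implode.

This picture is not a proof, since a general score need not vanish on a ball and its positive and negative values may cancel. We control the cancellations by a Phragmén–Lindelöf argument. It is a quantitative counterpart of the classical local uniqueness theorem for spherical means (Courant and Hilbert, 1962, Chapter VI).

We next consider attainment and efficiency. Suppose that $g(s)>b$ for $s<1$, $g(1)=b$ and $g'(1)<0$, so that $S(\Phi)=1$. Let $\varphi(u)=E\chi(u,Z_2,\dots,Z_k)$, where the $Z_i$ are independent standard normal. By the implicit function theorem, the influence function of $S$ is
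$$\mathrm{IF}(u)=\frac{\varphi(u)-b}{E[(Z^2-1)\varphi(Z)]}.$$
Under a mass $\epsilon$ at $(y,\mathbf x)$, the regression criterion is smooth and equals $\sigma[1+\epsilon\,\mathrm{IF}((y-\boldsymbol\theta'\mathbf x)/\sigma)+O(\epsilon^2)]$, where $\sigma^2=1+\|\boldsymbol\theta\|^2$. So the influence function of $\mathbf T$ is $\mathbf x\,\mathrm{IF}'(y)$. By *Gaussian efficiencies* we mean those given by these influence functions:
$$\mathrm{Eff}(S)=\mathrm{corr}^2(\varphi(Z),Z^2),\qquad \mathrm{Eff}(\mathbf T)=\mathrm{corr}^2(\varphi'(Z),Z). \tag{9}$$

**Theorem 3.** *At the Gaussian model, let $k\ge3$ and $b=1-2^{-k}$. There are scores of each of the following kinds that satisfy A2 and A3 and have $r(\mathbf T,\mathrm{LMS})=\sqrt{k/(k-1)}$:*

*(a) the jump score $I\{R>a\}$, for any $a>0$;*

*(b) for every $\tau>0$, a score with values in $[0,1]$, with $S(\Phi)=1$ and both efficiencies greater than $1-\tau$;*

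*(c) for $k\ge5$, a monotone score with $S(\Phi)=1$ and both efficiencies at least $1-Ck^42^{-k}$, where $C$ is an absolute constant.*

REMARK 2: The scores that we construct for (b) are not monotone. The closest precedent for (b) that we know is in Berrendero, Mendes and Tyler (2007). They show that a constrained M-estimator can be much more efficient than a given S-estimator with no increase in maxbias.

Table 1 lists some values.

| $k$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Explosion rate relative to the LMS | 1.91 | 1.22 | 1.15 | 1.12 | 1.05 |
| Implosion exponent for $\kappa=2$ | 1 | 5/6 | 3/4 | 7/10 | 3/5 |
| Implosion exponent for $\kappa=1$ | 1 | 1/2 | 1/3 | 1/4 | 1/9 |

Table 1: Values from Berrendero (2002) for $k=2$, and optimal values from Theorems 1–3 for $k\ge3$. Different rows correspond to different scores.

## 4 Conclusions

Both linear implosion and the factor 1.91 come from using pairs, and triples improve on each of them. Under A2 and A3, the best Gaussian explosion rate for order $k\ge3$ is $\sqrt{k/(k-1)}$. Thus the LMS is approached as $k$ grows, but it is never reached. If non-monotone scores are allowed, requiring any efficiency below one does not change this optimum.

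These results concern functionals in the limit $\epsilon\to1/2$, and they do not rank the estimators at moderate contamination. The lower bound in Theorem 1 uses $\chi\ge0$, and we do not claim it for scores of variable sign. We do not know whether A3 can be removed from Theorem 2.

## Appendix. Proofs.

Put $m=k-1$, $\rho=1-\chi\ge0$ and $\beta=1-b>0$. The letter $C$ denotes constants that may change from line to line. Let $F^{(s)}$ be the distribution of $X/s$ when $X\sim F$.

For a measure $\nu$ on $\mathbb R$ of mass at most one, let $Q(\nu)$ be the expectation of $\rho$ when the coordinates are drawn independently from $\nu$, with the missing mass placed at $\infty$. Thus $S(F)=\inf\{s:Q(F^{(s)})>\beta\}$. By A2, $Q$ is nondecreasing in $\nu$ and $Q(0)=0$. Moreover, if $\mu$ has a density bounded by $u$, then
$$Q(\nu)\le Q(\nu+\mu)\le Q(\nu)+Cu. \tag{10}$$
Indeed, with probability at least $1-2ck^2u$, every coordinate drawn from $\mu$ is isolated and can be replaced by $\infty$.

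**Proof of Theorem 1:** For a monotone score, $Q(wG)=w^k\int\rho\,dG^k$ for every distribution $G$ and $0\le w\le 1$. By (10), using a very flat contamination for the second implication,
$$\begin{aligned}g(s)<1-(1+2\delta)^{-k}&\ \Longrightarrow\ B_S^+(\epsilon)\le s,\\ g(s)>1-(1+2\delta)^{-k}&\ \Longrightarrow\ B_S^+(\epsilon)\ge s.\end{aligned} \tag{11}$$

(a) The hypothesis and (11) give $g(s)\le Cs^{-\kappa}$ for large $s$. Since $f_0$ is bounded below on some interval $[0,x_0]$, taking $s=x_0/u$ yields
$$\int_{[0,u]^k}\chi\le Cu^{k+\kappa}\qquad\text{for small }u. \tag{12}$$
Let $t=\delta^{1/\kappa}$ and $w=c_1t^{(k-2)/(\kappa+k-2)}$, so that $w\ge t$ for small $\delta$. Consider the box $A=[0,t]^{k-1}\times[0,w]$. Its translates by $(it,\dots,it)$, for integers $0\le i\le w/t$, have disjoint interiors and lie in $[0,2w]^k$. By translation invariance and (12),
$$\int_A\chi\le C\,\frac tw\,w^{k+\kappa}=Cc_1^{\kappa+k-2}\,t^{k-1}w.$$
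Fix $c_1$ so small that $\int_A\rho\ge t^{k-1}w/2$.

Let $F$ be $F_0$ contaminated by the uniform distribution on $[0,st]$. Counting only tuples with at most one clean coordinate, and using (12) again, we get for $sw\le x_0$
$$Q(F^{(s)})\ge\epsilon^k(1-C\delta)+c_2sw\ge2^{-k}-C\delta+c_2sw,$$
with $c_2>0$. This exceeds $\beta=2^{-k}$ when $s$ is a large enough multiple of $\delta/w$. Hence $B_S^-(\epsilon)=O(\delta^{1-1/\kappa+1/(\kappa+k-2)})$.

By (12), $\rho$ has positive integral over some fixed cube $[0,u_0]^k$. The cube $[0,x_0/s]^k$ contains $\lfloor x_0/(su_0)\rfloor$ non-overlapping diagonal translates of it. So $1-g(s)\ge c_3s^{k-1}$ for small $s$, with $c_3>0$. Counting only tuples that are wholly clean or wholly contaminated,
$$Q(F^{(s)})\ge2^{-k}-C\delta+2^{-k}c_3s^{k-1}.$$
Thus $B_S^-(\epsilon)=O(\delta^{1/(k-1)})$ as well, which proves (a).

(b) The inequalities in (5) are preserved when $x$ is shrunk, so the score is nondecreasing along rays. For an i.i.d. tuple from $F_0$,
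$$E\min\{D^\kappa s^{-\kappa},1\}\le g(s)\le s^{-\kappa}ED^\kappa+\sum_{l=2}^{k-1}P\big(D_l^{\,l-1}<s^{-\kappa}D^{\,l-1+\kappa}\big).$$
Since $f_0$ is bounded, the part of the $l$th event where $D\le1$ has probability $O(s^{-\kappa})$.

On the part where $2^i<D\le2^{i+1}$, some coordinate satisfies $|X_j|>2^{i-1}$. Also, some $l$ coordinates have range at most $u_i$, where $u_i^{l-1}=s^{-\kappa}2^{(i+1)(l-1+\kappa)}$. Integrate first over $l-1$ of these coordinates, chosen different from $X_j$. This bounds the probability by $Cu_i^{l-1}P(|X|>2^{i-1})$. The sum over $i\ge0$ is $O(s^{-\kappa})$ by the moment assumption. Therefore $g(s)\asymp s^{-\kappa}$, the score is monotone, and (11) gives $B_S^+(\epsilon)\asymp\delta^{-1/\kappa}$.

By (a), it remains to bound $B_S^-$ from below. Write $F^{(s)}=\epsilon G+(1-\epsilon)F_0^{(s)}$ with $G$ arbitrary, and let
$$p=\int\chi\,dG^k\ge\int\min\{D,1\}^\kappa dG^k.$$
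Consider a tuple with $j$ clean and $l=k-j$ contaminated coordinates, where $1\le j\le k-1$. Let $d$ be the range of the contaminated ones, and put $\vartheta_j=(l-1)/(l-1+\kappa)$. If $\rho>0$, then (5) implies $D\le\min\{d,1\}^{\vartheta_j}$, with the convention $0^0=1$. The clean coordinates have density at most $f_0(0)s$. By Jensen's inequality, these tuples contribute to $Q(F^{(s)})$ at most
$$Cs^jE\min\{d,1\}^{j\vartheta_j}\le Cs^jp^{\min\{1,\,j\vartheta_j/\kappa\}}.$$
Wholly clean tuples contribute at most $Cs^{k-1}$.

The inequality $j\gamma+j\vartheta_j/\kappa\ge1$ is equivalent to
$$\gamma+\frac1\kappa\ge\frac1j+\frac1{\kappa+k-1-j}.$$
It holds for $j=1$ and $j=k-1$ by (4), and for the intermediate $j$ by convexity. Hence, for $s\le c_4\delta^\gamma$ with $c_4\le1$, all the contributions above add up to at most $Cc_4(\delta+p)$.

Wholly contaminated tuples contribute $\epsilon^k(1-p)\le2^{-k}[1-(\delta+p)/2]$. For small $c_4$ we conclude that $Q(F^{(s)})\le2^{-k}$ for all $G$ and all $s\le c_4\delta^\gamma$. Thus $B_S^-(\epsilon)\ge c_4\delta^\gamma$. ∎

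**Proof of Lemma 1:** Monotonicity of $Q$ and A3 give $B_S^+\le S^+$. Fix $s_0<S^+$. The function $Q((1-\epsilon)\Phi^{(s)})$ is continuous in $s$ and tends to zero as $s\to0$, so its supremum on $(0,s_0]$ is below $\beta$. By (10), there is $u>0$ such that
$$S((1-\epsilon)\Phi+\epsilon G)\ge s_0\quad\text{whenever $G$ has a density bounded by }u. \tag{13}$$
Hence $B_S^+=S^+$.

Let $\sigma(\boldsymbol\theta)=(1+\|\boldsymbol\theta\|^2)^{1/2}$. For $H\in V_\epsilon(H_0)$ we have $S(F_{H,\boldsymbol\theta})\ge\sigma(\boldsymbol\theta)B_S^-$ and $S(F_{H,\mathbf 0})\le S^+$. This proves "$\le$" in (7).

Conversely, take $\boldsymbol\theta^*$ with $\sigma^*=\sigma(\boldsymbol\theta^*)<S^+/B_S^-$. Choose $G^*$ and $s_0$ such that
$$S((1-\epsilon)N(0,\sigma^{*2})+\epsilon G^*)<s_0<S^+.$$
Contaminate $H_0$ with $\mathbf x\sim N(\mathbf 0,L^2I)$ and $y=\mathbf x'\boldsymbol\theta^*+U$, where $U\sim G^*$ is independent of $\mathbf x$. Let $\tau>0$ and $\|\boldsymbol\theta\|\le\|\boldsymbol\theta^*\|-\tau$. The contaminating residual, divided by $\sigma(\boldsymbol\theta)$, has density at most $\sigma^*/(L\tau)$. For large $L$, (13) gives $S(F_{H,\boldsymbol\theta})\ge s_0>S(F_{H,\boldsymbol\theta^*})$ for all these $\boldsymbol\theta$. Thus $\|\mathbf T(H)\|\ge\|\boldsymbol\theta^*\|-\tau$, and (7) follows. ∎

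The proof of Theorem 2 uses the following estimate of Phragmén–Lindelöf type.

**Lemma 2.** *Let $f$ be holomorphic near $\{\Re z\ge0\}$, with $|f|\le1$ on this half-plane. Suppose that $|f(z)|\le e^{-Nz}$ for $z\in[A,B]$, where $N>0$ and $B\ge2A>0$. Then, for $0<z<A$,*
$$|f(z)|\le\exp\{-N(z-3A^{3/2}B^{-1/2})\}.$$

**Proof:** Let $\Omega=\{\Re z>0,\ |z|<B\}\setminus[A,B]$. The subharmonic function $u=N^{-1}\log|f|+\Re z$ is at most $0$ on the imaginary axis and on $[A,B]$. It is at most $B$ on the circular arc.

Using principal branches, $v(z)=\Re[z^{3/4}(A^2-z^2)^{3/8}]$ is harmonic in $\Omega$. The arguments of the two factors have opposite signs and absolute values at most $3\pi/8$. Hence
$$v(z)\ge\cos(3\pi/8)\,|z|^{3/4}|A^2-z^2|^{3/8}\ge0,$$
and the middle expression is at least $B^{3/2}/3$ on the arc. The maximum principle gives $u\le3B^{-1/2}v$ in $\Omega$. Finally, $v\le A^{3/2}$ on $(0,A)$. ∎

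**Proof of Theorem 2:** Let $r<\infty$ be larger than the upper limit in the statement. We must show that $r\ge\sqrt{k/m}$. By (7) and (8), for small $\delta$,
$$B_S^-(\epsilon)\ge\frac{\sqrt\pi\,\delta\,S^+(\epsilon)}{r\sqrt{\log(1/\delta)}}>0. \tag{14}$$
If $Q(\epsilon G)>\beta$ for some distribution $G$, contaminating with shrunken copies of $G$ would give $B_S^-(\epsilon)=0$. Letting $\epsilon\to1/2$, we obtain
$$Q(\nu)\le\beta\quad\text{for every measure $\nu$ of mass }1/2. \tag{15}$$

*Step 1: The first variation of $Q$.* Let $G_\lambda$ have density $(\lambda/\pi)^{1/2}e^{-\lambda x^2}$, so that $\Phi^{(s)}=G_{s^2/2}$. Let $\rho_j$ be $\rho$ with its last $k-j$ arguments equal to $\infty$. Define
$$A_j(\lambda)=\int\rho_j\,dG_\lambda^j,\qquad I_j(x,\lambda)=\int\rho_{j+1}(x,\cdot)\,dG_\lambda^j,$$
$$d(\lambda)=\frac k{2^m}\sum_{j=0}^m\binom mj(A_{j+1}-A_j),\qquad \psi(x,\lambda)=\frac k{2^m}\sum_{j=0}^m\binom mj(A_{j+1}-I_j),$$
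and $e(\lambda)=\beta-Q(G_\lambda/2)\ge0$. Then $\int\psi\,dG_\lambda=0$. By A2, $0=A_0\le A_1\le\dots\le A_k$, and $\psi(x,\lambda)\to d(\lambda)$ as $|x|\to\infty$.

Let $\mu$ be a signed measure, with total variation $\|\mu\|$, such that $G_\lambda/2+\mu$ is a measure of mass at most one. Expanding the product measure gives, uniformly in $\lambda$,
$$Q(G_\lambda/2+\mu)=\beta-e(\lambda)+d(\lambda)\mu(\mathbb R)-\int\psi(x,\lambda)\,d\mu(x)+O(\|\mu\|^2). \tag{16}$$
For a Borel set $E$, take $\varsigma=-I_E\operatorname{sign}\psi$ and $d\mu=\frac14(\varsigma-\int\varsigma\,dG_\lambda)\,dG_\lambda$. Then $G_\lambda/2+\mu$ is nonnegative and has mass $1/2$, and $\|\mu\|\le G_\lambda(E)/2$. From (15) and (16),
$$\int_E|\psi(x,\lambda)|\,dG_\lambda(x)\le C\,[e(\lambda)+G_\lambda(E)^2]. \tag{17}$$

Now put $\lambda=S^+(\epsilon)^2/2$, so that $Q((1/2+\delta)G_\lambda)=\beta$. Then $A_k(\lambda)\ge\beta$. Using also (16) with $\mu=\delta G_\lambda$, we get
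$$d(\lambda)\ge k2^{-m}\beta,\qquad e(\lambda)=d(\lambda)\delta+O(\delta^2). \tag{18}$$
The polynomial $w\mapsto Q(wG_\lambda)$ is nondecreasing and nonconstant on $[0,1]$, hence strictly increasing. Together with A3, this shows that $S^+$ is strictly increasing and continuous.

Furthermore, $S^+(\epsilon)\to\infty$. Otherwise (18) would give a finite $\lambda^*$ with $e(\lambda^*)=0<d(\lambda^*)$. Summing (17) over ever finer partitions would show that $\psi(\cdot,\lambda^*)=0$ almost everywhere, contradicting its limit at infinity.

We may therefore regard $\delta=\delta(\lambda)$ as a function of all large $\lambda$, decreasing to zero. Define $\eta(\lambda)>0$ by $\delta(\lambda)=e^{-\lambda\eta(\lambda)^2}$. Then (14) becomes
$$B_S^-(1/2-\delta(\lambda))\ge\frac{\sqrt{2\pi}\,\delta(\lambda)}{r\,\eta(\lambda)}. \tag{19}$$

*Step 2: An interval on which $\psi$ is small produces implosion.* Suppose that $\lambda_n'\ge\lambda_n\to\infty$, that $\delta(\lambda_n')/\delta(\lambda_n)\to q$, and that $w_n>0$. We claim that
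$$\frac1{w_n}\int_{-w_n}^{w_n}|\psi(x,\lambda_n')|\,dx\to0\quad\Longrightarrow\quad\limsup_n\frac{w_n}{\eta(\lambda_n)}\le(1+q)r. \tag{20}$$
Fix $A>1+q$. Put $\delta=\delta(\lambda_n)$, $\epsilon=1/2-\delta$ and $s=\sqrt{2\pi}A\delta/w_n$. Let $\mu_0$ be the restriction of $(1-\epsilon)\Phi^{(s)}$ to $[-w_n,w_n]$. Since $sw_n\to0$, its density is uniformly $(1+o(1))A\delta/(2w_n)$ there. Apply (16) with $\mu=\mu_0-\delta G_{\lambda_n'}$, and then (18):
$$Q\big(\epsilon G_{\lambda_n'}+(1-\epsilon)\Phi^{(s)}\big)\ge Q(G_{\lambda_n'}/2+\mu)=\beta+d(\lambda_n')(A-1-q)\delta+o(\delta)>\beta$$
for large $n$. Thus $B_S^-(\epsilon)\le s$, and (19) gives $w_n\le Ar\eta(\lambda_n)$. This proves (20).

*Step 3: Two bounds for $\psi$.* Fix $K>1$. Suppose that $\lambda_n\to\infty$ and $a_n>0$ satisfy
$$L_n=\lambda_na_n^2\to\infty,\qquad\eta(\lambda)\ge a_n\ \text{ for }\lambda\in[\lambda_n,K\lambda_n]. \tag{21}$$
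Write $\psi_n(y,z)=\psi(a_ny,\lambda_nz)$. For $z\in[1,K]$, (18) gives $e(\lambda_nz)\le Ce^{-L_nz}$.

Split a compact interval $J\subset(-1,1)$ into intervals $J_i$ of length between $1/(2L_n)$ and $1/L_n$. On $E=a_nJ_i$, the density of $G_{\lambda_nz}$ varies by a bounded factor, and $G_{\lambda_nz}(E)\asymp L_n^{-1/2}e^{-L_nzy^2}$ for $y\in J_i$. Dividing (17) by $G_{\lambda_nz}(E)$ therefore bounds the average of $|\psi_n|$ on $J_i$. We obtain
$$\int_J|\psi_n(y,z)|\,dy\le C\max_{y\in J}\Big[L_n^{1/2}e^{-L_nz(1-y^2)}+L_n^{-1/2}e^{-L_nzy^2}\Big],\qquad z\in[1,K], \tag{22}$$
where $C$ may depend on $K$ but not on $n$. In particular, the left side tends to zero.

For the second bound, translation invariance gives
$$I_j(x,\lambda)=(\lambda/\pi)^{j/2}\int_{\mathbb R^j}\rho_{j+1}(0,v)\,e^{-\lambda\sum_i(v_i+x)^2}dv.$$
So $I_j$, and likewise $A_j$ and $\psi$, extend holomorphically to $x\in\mathbb C$, $\Re\lambda>0$. For real $x$ and $h$,
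$$e^{jh^2/\lambda}I_j(x+h/\lambda,\lambda)=(\lambda/\pi)^{j/2}\int\rho_{j+1}(0,v)\,e^{-\lambda\sum(v_i+x)^2-2h\sum(v_i+x)}dv,$$
whose modulus is at most $C(|\lambda|/\Re\lambda)^{j/2}e^{jh^2/\Re\lambda}$. Also $|A_j|\le C(|\lambda|/\Re\lambda)^{j/2}$ and $\Re(1/\lambda)\le1/\Re\lambda$. Only the $I_j$ with $j\le m$ occur in $\psi$. After rescaling, for real $y,h$ and $\Re z>0$,
$$\big|e^{L_nmh^2/z}\,\psi_n(y+h/z,z)\big|\le C(|z|/\Re z)^{k/2}e^{L_nmh^2/\Re z}. \tag{23}$$

*Step 4: Long intervals on which $\eta$ hardly decreases.* We first show that, for every fixed $K'>1$,
$$\liminf_{\lambda\to\infty}\ \inf_{1\le z\le K'}\frac{\eta(z\lambda)}{\eta(\lambda)}\ge\frac1{8r}. \tag{24}$$
Take $\lambda_n\to\infty$, $z_n\in[1,K']$ and $a_n=\eta(\lambda_n)/2$. Since $\lambda\eta(\lambda)^2$ increases to infinity, (21) holds with $K=4$. Consider the holomorphic functions
$$z\mapsto\int_{-1/2}^{1/2}\operatorname{sign}\psi_n(y,z_n)\;\psi_n(y,z)\,dy.$$
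They are locally uniformly bounded on $\Re z>0$ by (23) with $h=0$, and they tend to zero on $[1,4]$ by (22). By Vitali's theorem they tend to zero locally uniformly, and hence at $z=z_n$. Apply (20) with both sequences equal to $z_n\lambda_n$, with $q=1$ and $w_n=\eta(\lambda_n)/4$. This gives (24).

It follows that, for all $K>1$ and $\tau\in(0,1)$, there is a sequence $\lambda_n\to\infty$ such that
$$\eta(\lambda)\ge(1-\tau)\eta(\lambda_n)\quad\text{for }\lambda\in[\lambda_n,K\lambda_n]. \tag{25}$$
If not, every large $\lambda$ would admit $\lambda'\in[\lambda,K\lambda]$ with $\eta(\lambda')<(1-\tau)\eta(\lambda)$. Iterating $i$ times, where $(1-\tau)^i<1/(8r)$, would contradict (24) with $K'=K^i$.

*Step 5: Widening the interval on which $\psi$ is small.* We claim that for each $w\in(1,\sqrt{k/m})$ there is $K>2$ such that (21) implies
$$\int_{-w}^w|\psi_n(y,2)|\,dy\to0. \tag{26}$$
Let $y_1=\sqrt{m/k}$, and note that $y_1+(km)^{-1/2}=\sqrt{k/m}$. Compact subintervals of $(-1,1)$ are covered by (22). By compactness, it suffices to treat a neighborhood of each point $y_1+\xi$ with $0<\xi<(km)^{-1/2}$. The negative points are treated in the same way.

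Choose $\zeta\in(\xi,(km)^{-1/2})$. Since $m\zeta^2<1/k=1-y_1^2<y_1^2$, there is $\iota>0$ such that
$$\min\{1-y^2,y^2\}>m\zeta^2\quad\text{for }|y-y_1|\le2\iota.$$
Put $J=[y_1-\iota,y_1+\iota]$, $h=2\xi$, $z_1=h/\zeta<2$ and $K_1=\max\{3,h/\iota\}$. Define
$$f_n(z)=z^{-k/2}e^{L_nmh^2(1/z-1/z_1)}\int_J\operatorname{sign}\psi_n(y+\xi,2)\;\psi_n(y+h/z,z)\,dy.$$
By (23), $|f_n|\le C$ on $\Re z\ge z_1$. For real $z\in[K_1,K]$ we have $h/z\le\iota$, so (22) on $[y_1-2\iota,y_1+2\iota]$ gives
$$|f_n(z)|\le Ce^{-L_nm\zeta^2(z-z_1)}.$$

Apply Lemma 2 to $f_n(z_1+\cdot)/C$, with $N=L_nm\zeta^2$, $A=K_1-z_1$ and $B=K-z_1$. Writing $\omega=3A^{3/2}B^{-1/2}$, we get $|f_n(2)|\le Ce^{-L_nm\zeta^2(2-z_1-\omega)}$. Therefore
$$\begin{aligned}\int_{J+\xi}|\psi_n(y,2)|\,dy&\le C\exp\Big\{L_nm\Big[\frac{h^2}{z_1}-\frac{h^2}2-\zeta^2(2-z_1-\omega)\Big]\Big\}\\&=C\exp\{-L_nm[2(\zeta-\xi)^2-\zeta^2\omega]\}.\end{aligned}$$
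Since $\omega\to0$ as $K\to\infty$, the right side tends to zero for a large enough fixed $K$. This proves (26).

*Step 6: Conclusion.* Fix $w\in(1,\sqrt{k/m})$, the corresponding $K$, and $\tau\in(0,1/4)$. Take $\lambda_n$ as in (25) and $a_n=(1-\tau)\eta(\lambda_n)$. Then (21) and (26) hold, and
$$\delta(2\lambda_n)\le\delta(\lambda_n)^{2(1-\tau)^2}=o(\delta(\lambda_n)).$$
Applying (20) with $\lambda_n'=2\lambda_n$, $w_n=wa_n$ and $q=0$ gives $(1-\tau)w\le r$. Let $\tau\to0$ and $w\to\sqrt{k/m}$. ∎

In the rest of the Appendix, $\beta=2^{-k}$, and $\rho=0$ whenever a coordinate is $\infty$. For $y\in\mathbb R^m$ and $x\in\mathbb R$ we use the identity
$$R(y,x)^2=R(y)^2+(m/k)(x-\bar y)^2. \tag{27}$$

**Lemma 3.** *Let $k\ge3$ and $a>0$, and let $\rho$ be Borel, symmetric and translation invariant. Suppose that $\rho=1$ on $\{R\le a\}$, that $0\le\rho\le1/2$ on $\{R>a\}$, and that $\rho=0$ for large $R$. Suppose also that*
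$$\int\rho(y,x)\,dx\le2a\sqrt{k/m}\quad\text{for all }y\in\mathbb R^m\text{ with }R(y)\le a. \tag{28}$$
*Then A2 and A3 hold, and $r(\mathbf T,\mathrm{LMS})=\sqrt{k/m}$.*

**Proof:** Assumption A2 is immediate. For a standard normal tuple, $R^2$ is chi-squared with $m$ degrees of freedom, and
$$\tfrac12P(R>as)\le g(s)\le P(R>as).$$
The function $g$ is continuous and positive, and $g(0+)=1$. It is strictly decreasing for $s>\sqrt m/a$. Indeed, the centered tuple divided by $s$ has density proportional to $s^me^{-s^2R^2/2}$, which then decreases in $s$ on $\{R>a\}$. The equation for $S^+$ is $g(s)=1-(1+2\delta)^{-k}$. Hence A3 holds and
$$S^+(\epsilon)\sim\sqrt{2\log(1/\delta)}/a.$$

Write $F^{(s)}=\epsilon G+(1-\epsilon)\Phi^{(s)}$ and $p=\int\chi\,dG^k$. By (27), $G^m\{R>a\}\le2p$. Tuples with at least two clean coordinates contribute at most $Cs^2$ to $Q(F^{(s)})$, since both must lie within a bounded distance of a third coordinate. This is where $k\ge3$ is needed. By (28),
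$$Q(F^{(s)})\le\epsilon^k(1-p)+k\epsilon^m(1-\epsilon)\frac s{\sqrt{2\pi}}\Big(2a\sqrt{k/m}+Cp\Big)+Cs^2.$$
The right side increases with $s$. For small $s$ and $\epsilon\ge1/4$ it is largest at $p=0$. At $p=0$ and $s=t\sqrt{2\pi m/k}\,\delta/a$, with $t>0$ fixed, it equals
$$2^{-k}[1+2k(t-1)\delta]+O(\delta^2).$$
When $G$ is a point mass, (27) shows that this last expression is also a lower bound for $Q(F^{(s)})$. Taking $t<1$ and then $t>1$ gives $B_S^-(\epsilon)\sim\sqrt{2\pi m/k}\,\delta/a$. Now use (7) and (8). ∎

**Proof of Theorem 3:** Part (a) follows from (27) and Lemma 3.

Let $R_{-i}$ be $R$ computed without the $i$th coordinate. For (b) take $W=\{\min_iR_{-i}>a\}$, and for (c) take the cone $W=\{\min_iR_{-i}\ge R/2\}$. Given $M^2\ge5k$ and a small $a>0$, define
$$\rho=\begin{cases}1&\text{if }R\le a,\\ \ell\,(1-R^2/M^2)_+\,I_W&\text{if }R>a,\end{cases}$$
where $\ell$ is chosen so that $E\rho=2^{-k}$. Here and below, expectations refer to a standard normal tuple $\mathbf Z$.

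As $a\to0$, $I_W$ converges almost surely to the indicator of a cone $W_0$. In case (b), $P(W_0)=1$. In case (c), $W_0=W$, and $R_{-i}^2/R^2$ has the $\mathrm{Beta}((k-2)/2,1/2)$ distribution. This is stochastically larger than $\mathrm{Beta}((k-2)/2,1)$, so $P(W_0^c)\le k2^{2-k}$. In both cases $\ell$ converges to a positive limit
$$\ell_0\le\frac{2^{-k}}{4/5-P(W_0^c)}<\frac12.$$
So $0<\ell<1/2$ for small $a$, and in case (c) the score is monotone.

*The explosion rate.* We check (28). Let $h=R(y)\le a$. In case (b), $(y,x)\notin W$ for every $x$, so (28) follows from (27). In case (c), put $v=\sqrt{m/k}\,(x-\bar y)$. Then $(y,x)\in W$ requires $|v|\le\sqrt3\,h$. By the Cauchy–Schwarz inequality and $\ell\le1/2$,
$$\frac12\int\rho\,dv\le\max\big\{a,\ (1-\ell)\sqrt{a^2-h^2}+\ell\sqrt3\,h\big\}\le a\max\big\{1,\sqrt{(1-\ell)^2+3\ell^2}\big\}=a.$$
Thus Lemma 3 applies in both cases.

*Consistency.* As $a\to0$, $E\rho(\mathbf Z/s)$ converges to $\ell_0E[(1-R^2/(Ms)^2)_+I_{W_0}]$, which has a positive derivative in $s$. Differentiating the normal density shows that the functions and their derivatives converge uniformly on compact subsets of $(0,\infty)$. Also, $E\rho(\mathbf Z/s)\le P(R\le Ms)<2^{-k}$ for small $s$, uniformly in $a\leq M$. Hence, for small $a$, we have $g(s)>b$ for $s<1$, $g(1)=b$ and $g'(1)<0$. So $S(\Phi)=1$ and (9) applies.

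*Efficiency.* Put $\Delta=M^2\rho/\ell-(M^2-R^2)$ and $\bar\Delta(u)=E\Delta(u,Z_2,\dots,Z_k)$. By (27),
$$(M^2/\ell)\,\varphi(u)=\text{constant}+(m/k)u^2-\bar\Delta(u).$$
Translation invariance gives $\bar\Delta'(u)=-E[\Delta(u,Z_2,\dots,Z_k)\sum_{i\ge2}Z_i]$. Therefore $E\bar\Delta(Z)^2\le E\Delta^2$ and $E\bar\Delta'(Z)^2\le mE\Delta^2$. Since $1-\mathrm{corr}^2(U+V,U)\le\operatorname{Var}V/\operatorname{Var}U$, both efficiencies are at least $1-kE\Delta^2$. Finally,
$$\limsup_{a\to0}E\Delta^2\le2M^4P(W_0^c)+2E(R^2-M^2)_+^2.$$
In case (b), the right side tends to zero as $M\to\infty$. In case (c), take $M^2=5k$. The first term is at most $Ck^32^{-k}$. The second is at most $Ce^{-5k/4}Ee^{R^2/4}=Ce^{-5k/4}2^{m/2}\le C2^{-k}$, with absolute constants. Taking $a$ small enough completes the proof. ∎
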